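# Kronecker-Factored Gauss-Newton Q-Learning Converges Off-Policy with Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss-Newton temporal difference learning was analyzed with exact curvature and on-policy data, but it is run with Kronecker-factored curvature (K-FAC), greedy targets and offline data. We prove convergence in this second form. The setting is a ReLU network with at least two hidden layers in the kernel regime, a bounded $d$-dimensional state space, finitely many actions, and i.i.d. data with a density bounded above and below. We first show that, at infinite width and after rescaling, K-FAC with damping $\omega$ is spectrally equivalent in function space to exact Gauss-Newton with damping $\sqrt\omega$, uniformly in $\omega\le1$. Suppose next that the transition density is bounded and that $Q^*$ has Sobolev smoothness $\alpha<(d+1)/2$. With geometrically decreasing damping and polynomial width, K-FAC Q-learning then reaches squared error $\varepsilon$ in $\mathcal O(\log\frac1\varepsilon)$ updates, using the minimax number $\mathcal O(\varepsilon^{-1-d/(2\alpha)})$ of samples. Bellman completeness, importance weights and lagged target networks are not needed. The same rates hold for on-policy evaluation with arbitrary dynamics. Off-policy, our uniform constant is exponential in a power of the horizon, but for each fixed problem it becomes polynomial as $\varepsilon\to0$. Plain TD at infinite width diverges on an instance of the same class.

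## 1. Introduction

Q-learning with a neural network combines bootstrapping, function approximation and off-policy data. This combination can diverge even for linear models [28]. A basic question is whether some practical training rule learns the optimal Q function from a fixed exploratory data distribution.

Ke, Zhang and Wen [18] proposed Gauss-Newton temporal difference (GNTD) learning as such a rule. It multiplies the TD semi-gradient by the inverse of the damped Gauss-Newton (GN) matrix
$$\mathbb E\big[\nabla Q\,\nabla Q^\top\big]+\omega I .$$
Their neural theorem treats this exact matrix, a finite state space and on-policy evaluation. Their experiments use a different algorithm, in which each layer's block is replaced by a Kronecker product, following K-FAC [23]. Their largest gains appear in offline Q-learning, where this algorithm remains stable while TD fails.

Two obstacles separate that theorem from those experiments. First, the Kronecker product is exact when the forward and backward signals of a layer are independent. In a Q network both are deterministic functions of the same input. Second, the Bellman operator need not contract in the norm of an off-policy distribution. It does contract in the maximum norm, but a GN step can expand that norm.

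We overcome both obstacles for wide networks. The forward features of a ReLU network are one derivative smoother than the backward features, so equal damping resolves them at different length scales. As a result, a K-FAC step multiplies slowly varying functions by a positive, state-dependent rate and suppresses rapidly varying ones. It therefore imitates asynchronous value iteration, unless the transition kernel oscillates near the current resolution. A bounded transition density can do this at only a bounded number of resolutions, and a decreasing damping passes through each of them once.

### 1.1. Contributions

All results concern ReLU networks with at least two hidden layers in the kernel regime, and data with a density bounded above and below.

- **K-FAC matches exact GN (Theorem 3.1).** At infinite width, the rescaled function-space kernel of K-FAC is within constant factors of that of exact GN. The constants depend on the dimension but not on the damping.

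- **Off-policy Q-learning converges (Theorem 3.2).** If the transition density is bounded and $Q^*$ has smoothness $\alpha<(d+1)/2$, a network of polynomial width attains the minimax rate in logarithmically many updates. Rewards and dynamics may be discontinuous. For on-policy evaluation no condition on the dynamics is required.

- **Plain TD fails under the same assumptions (Proposition 3.3).** For every discount factor above $1/2$, infinite-width TD diverges on some instance, for all positive, deterministic, non-summable step sizes.

### 1.2. Related Work

Convergence proofs for neural Q-learning in the kernel regime [7, 31, 17] require the feature covariance of the behavior policy to dominate, up to the discount, those of greedy policies. This is much stronger than coverage. Rates for neural fitted Q-iteration [10] assume that Bellman backups are smooth and that each regression is solved globally. Achiam et al. [1] proposed preconditioning as a way to imitate tabular updates.

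Without Bellman completeness, convergence is known for averagers [12, 24], which replace gradient training by positive smoothing. It is also known for fitted iteration with occupancy weights, in evaluation and in soft control [29]. Xie and Jiang [30] learn $Q^*$ from realizability under a coverage condition of the type used here, by enumerating the function class. For general classes, the usual weaker concentrability condition is not sufficient [11]. Our exponent is that of ordinary regression. The contribution is that a semi-gradient neural method attains it off-policy, and in few steps.

For K-FAC, Zhang, Martens and Grosse [32] prove convergence on a finite training set. Karakida and Osawa [16] express the undamped infinite-width dynamics through Hadamard products of forward and backward kernels. Formula (2.3) below is the damped population version of theirs. We estimate it uniformly in the damping, on a continuum of inputs.

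The proofs borrow several classical ideas: equivalent kernels [26], geometrically decreasing regularization [13], coarse-to-fine iteration [6, 8], projection methods for compact integral operators [4], and the energy-increment argument of regularity lemmas [22]. The spectra of ReLU kernels are taken from Bietti and Bach [5].

## 2. Kronecker-Factored GNTD Learning

### 2.1. Preliminaries

The state space $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, the action set $\mathcal A$ is finite, and $x=(s,a)\in X=\Omega\times\mathcal A$. Rewards are random, lie in $[-1,1]$, and have mean $\bar r(x)$. The discount factor is $\gamma\in(0,1)$ and the horizon is $H=1/(1-\gamma)$.

For Q-learning put $V_Q(s)=\max_aQ(s,a)$. For evaluation of a policy $\pi$ put $V_Q(s)=\sum_a\pi(a|s)Q(s,a)$. In both cases
$$TQ(x)=\bar r(x)+\gamma\,\mathbb E[V_Q(s')\mid x],$$
and $Q^*$ denotes the bounded fixed point of $T$. The data are i.i.d. transitions $(x,r,s')$ with $x\sim\mu$, independent of the network initialization.

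We write $\|\cdot\|$ for the $L^2(\mu)$ norm and for operator norms, and $|\cdot|$ for norms of feature and parameter vectors. The space $W^r$ consists of the functions on $X$ that lie in the Sobolev space $W^{r,2}(\Omega)$ for each action. From now on $\nabla$ is the gradient in $s$. Set
$$t=(d+1)/2 .$$

### 2.2. The Method

The network has $L\ge2$ hidden layers of width $m$. Its input is $p_0=\phi(x)=(s,\mathbf 1_a)$, where $\mathbf 1_a$ is the one-hot code of $a$. Its layers are
$$z_l=\theta_lp_{l-1}\quad(1\le l\le L+1),\qquad p_l=\sqrt{2/m}\,\max\{z_l,0\}\quad(1\le l\le L),$$
and its scalar output is $f(x;\theta)=z_{L+1}$. The entries of $\theta^0$ are independent standard Gaussians. As in [9], we center the output and use $Q(x;\theta)=f(x;\theta)-f(x;\theta^0)$.

Let $q_l=\partial f/\partial z_l$, so that the gradient in $\theta_l$ is $q_lp_{l-1}^\top$. Given a batch of $N$ transitions, form the TD errors and the two factors
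$$\hat\delta_i=r_i+\gamma V_{Q(\theta)}(s_i')-Q(x_i;\theta),$$
$$\hat\Sigma_l^A=\frac1N\sum_ip_{l-1}(x_i)p_{l-1}(x_i)^\top,\qquad \hat\Sigma^G_l=\frac1N\sum_iq_l(x_i)q_l(x_i)^\top .$$
With $\rho=\sqrt\omega$, all layers are updated simultaneously by
$$\theta_l\leftarrow\theta_l+\beta\,(\hat\Sigma_l^G+\rho)^{-1}\Big(\frac1N\sum_i\hat\delta_i\,q_l(x_i)p_{l-1}(x_i)^\top\Big)(\hat\Sigma_l^A+\rho)^{-1}.\tag{2.1}$$
This is the GNTD-KFAC step of [18, Section 5], without bias terms and without momentum on the factors. The same batch supplies the curvature and the semi-gradient.

> **Algorithm 1 (GNTD-KFAC with decreasing damping).**
>
> **Input:** number of stages $n$, confidence $\delta$, smoothness $\alpha$, an integer $b\ge4$, and constants $\beta_0,N_*$. Put $J=b^{d+1}$.
>
> **For** $j=0,\dots,n-1$: apply (2.1) $J$ times, each time to a fresh batch, with
> $$\rho_j=J^{-j},\qquad \beta=\beta_0\rho_j^{d/(d+3)},\qquad N_j=\big\lceil N_*\,2^{\,n-j}\,b^{\,j(d+2\alpha)}/\delta\big\rceil .$$
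>
> **Output:** $\theta^{nJ}$.

### 2.3. The Function-Space Kernel

Let $\kappa_0(u)=1-\arccos(u)/\pi$ and $\kappa_1(u)=u\kappa_0(u)+\sqrt{1-u^2}/\pi$. Let $\kappa^{(i)}$ be the $i$-fold iterate of $\kappa_1$, and let $u$ be the cosine of the angle between $\phi(x)$ and $\phi(y)$. As $m\to\infty$, the inner products of $p_{l-1}$ and of $q_l$ at $x$ and $y$ converge to [15, 3]
$$A_l(x,y)=|\phi(x)||\phi(y)|\,\kappa^{(l-1)}(u),\qquad G_l(x,y)=\prod_{i=l}^L\kappa_0\big(\kappa^{(i-1)}(u)\big),$$
where $G_{L+1}=1$. The neural tangent kernel is $K=\sum_lA_lG_l$.

We use the same symbol for a kernel and its integral operator on $L^2(\mu)$. For a kernel $k$ with feature map $\psi$ and $\Sigma=\mathbb E_\mu[\psi\otimes\psi]$, define
$$k^\rho(x,y)=\langle\psi(x),(\Sigma+\rho)^{-1}\psi(y)\rangle.\tag{2.2}$$
As an operator, $k^\rho=k(k+\rho)^{-1}$. At infinite width and infinite batch size, exact GN with damping $\rho$ adds $\beta K^\rho(TQ-Q)$ to $Q$. The step (2.1) instead adds $\beta\Theta_\rho(TQ-Q)$, where
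$$\Theta_\rho(x,y)=\sum_{l=1}^{L+1}A_l^\rho(x,y)\,G_l^\rho(x,y).\tag{2.3}$$

## 3. Convergence Results

**Assumption 1.** The density of $\mu$ with respect to Lebesgue measure times counting measure lies in $[1/B,B]$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\Omega,|\mathcal A|,L,B$ and $\alpha$. They may change from line to line. For kernels, $k\preceq k'$ means that $k'-k$ is positive semidefinite, and $k\asymp k'$ means $ck'\preceq k\preceq Ck'$.

### 3.1. K-FAC and Exact Gauss-Newton

**Theorem 3.1.** *Under Assumption 1, for all $\rho\in(0,1]$,*
$$c\,K^\rho\ \preceq\ \rho^{d/(d+3)}\,\Theta_\rho\ \preceq\ C\,K^\rho .$$

Up to constants, the Kronecker approximation thus has two effects. It changes the damping from $\omega$ to $\sqrt\omega$, and it enlarges the step by $\rho^{-d/(d+3)}$. The learning rate in Algorithm 1 cancels the second effect.

### 3.2. Q-Learning and Policy Evaluation

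**Assumption 2.** $\|Q^*\|_{W^\alpha}\le R$, where $0<\alpha<t$.

**Assumption 3.** One of the following holds.

(a) *Off-policy.* The transitions have a density $p(s'|x)\le B$. The task is Q-learning or the evaluation of any policy.

(b) *On-policy.* The task is the evaluation of $\pi$, and $\mu$ is stationary under $\pi$. The transitions are arbitrary.

Neither case makes $TQ$ continuous when $Q$ is smooth. Only the fixed point is assumed to be regular.

**Theorem 3.2.** *Suppose Assumptions 1–3 hold. There are $\beta_0=c$ and $b,N_*\le CH^C$ with the following property. Let $n\ge1$ and $\delta\in(0,1)$. Let $m\ge m_0(b^n/\delta)^C$, where $m_0$ depends only on $\Omega,|\mathcal A|,L,B,\alpha,\gamma,R$. Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\|Q(\theta^{nJ})-Q^*\|\le\Gamma_n\,(R+1)\,b^{-\alpha n}.$$
*The number $\Gamma_n$ is deterministic and obeys the following bounds.*

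1. *In case (a), $\Gamma_n\le\exp(CH^C)$ for all $n$.*
2. *In case (a), $\Gamma_n\le CH^C$ once $n$ exceeds a threshold that depends on the MDP and on $\mu$.*
3. *In case (b), $\Gamma_n\le CH^C$ for all $n$.*

The algorithm makes $nJ$ updates. Since $b\ge4$, it uses at most $CJN_*b^{n(d+2\alpha)}/\delta$ samples. Hence, uniformly over the class, $\|Q-Q^*\|^2\le\varepsilon$ is reached with
$$\mathcal O\big(\log\tfrac1\varepsilon\big)\ \text{updates}\qquad\text{and}\qquad\mathcal O\big(\delta^{-1}\varepsilon^{-1-d/(2\alpha)}\big)\ \text{samples}.$$

The sample exponent is optimal. Take uniform data, uniform transitions, and an action-independent $\bar r$ with integral zero. Then $Q^*=\bar r$, and the lower bound for nonparametric regression applies [27].

The theorem has limits. It concerns the kernel regime, so it says nothing about feature learning. We have not optimized the powers of $H$, the width, or the dependence on $d$. We do not know whether the uniform bound in item 1 can be made polynomial for this algorithm.

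### 3.3. Plain TD

At infinite width, TD without preconditioning is the iteration
$$Q^{k+1}=Q^k+\frac{\beta_k}{N_k}\sum_i\big(r_i+\gamma V_{Q^k}(s_i')-Q^k(x_i)\big)K(\cdot,x_i),\qquad Q^0=0 .$$
The next result carries the two-state example of Tsitsiklis and Van Roy [28] into our class.

**Proposition 3.3.** *For each $\gamma\in(1/2,1)$ there is an instance with $d=1$, one action and constant reward that satisfies Assumptions 1, 2 and 3(a) for some $B$ and $R$, and has the following property. There are $c_0,\lambda>0$ such that, for all deterministic batch sizes and positive step sizes,*
$$\mathbb E\|Q^k-Q^*\|\ge c_0\prod_{i<k}(1+\lambda\beta_i).$$

## 4. Proofs for Section 3

The damping $\rho\in(0,1]$ defines a backward and a forward length scale,
$$h=\rho^{1/(d+1)}\ \le\ \bar h=\rho^{1/(d+3)}.$$

We use two facts about kernels [2]. The order $\preceq$ is preserved under pointwise multiplication by a positive semidefinite kernel. Also, $k\preceq k'$ holds exactly when the reproducing kernel Hilbert space (RKHS) of $k$ embeds contractively in that of $k'$. Functions on $\Omega$ are extended to $\mathbb R^d$ by Stein's operator, which is bounded on all Sobolev spaces of nonnegative order.

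### 4.1. Proof of Theorem 3.1

**Lemma 4.1.** *With equivalent norms, the RKHS of $A_l$ is $W^{t+1}$ for $l\ge2$, and the RKHS of $G_l$ is $W^t$ for $l\le L$. The RKHSs of $A_1$ and $G_{L+1}$ embed in $W^{t+1}$.*

*Proof.* The last two spaces are finite dimensional and consist of smooth functions.

For the others, discard the factor $|\phi(x)||\phi(y)|$, since multiplication by $|\phi|$ is an isomorphism of each $W^r$. What remains is a function of $u$. Regard it as a kernel on a sphere $\mathbb S^{d'}$, padding $\phi$ with a zero so that $d'\ge2$.

At $u=\pm(1-\tau)$, the functions $\kappa_0$ and $\kappa_1$ are convergent power series in $\sqrt\tau$, and
$$\kappa_0(1-\tau)=1-\tfrac{\sqrt2}{\pi}\tau^{1/2}+\mathcal O(\tau^{3/2}),\qquad\kappa_1(1-\tau)=1-\tau+\tfrac{2\sqrt2}{3\pi}\tau^{3/2}+\mathcal O(\tau^{5/2}).$$
Also $\kappa_1(-1+\tau)=\mathcal O(\tau^{3/2})$. The compositions and products in $A_l$ and $G_l$ are therefore convergent series in $\sqrt\tau$ at both endpoints. Lemma A.1 applies with $\nu=3/2$ for $A_l$ and $\nu=1/2$ for $G_l$. The coefficient $c_+$ equals $(l-1)\frac{2\sqrt2}{3\pi}$ and $-(L-l+1)\frac{\sqrt2}\pi$, respectively.

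Hence the eigenvalues are $\mathcal O(k^{-d'-2\nu})$, with a matching lower bound for all large degrees $k$ of one parity. The Taylor coefficients in $u$ are nonnegative. The eigenvalue of degree $k$ is thus positive exactly when some coefficient of index $k,k+2,\dots$ is positive. So every eigenvalue of that parity is positive. The RKHS on the sphere is therefore contained in $W^{\nu+d'/2,2}(\mathbb S^{d'})$, and contains all functions of that parity in this space.

For each action, $s\mapsto\phi(s,a)/|\phi(s,a)|$ is a smooth embedding. The images of $\overline\Omega$ are disjoint compact subsets of one open hemisphere. By the trace theorem, restriction maps the RKHS into $W^{\nu+d/2}$. Conversely, a function in $W^{\nu+d/2}$ has an extension supported in the hemisphere, which can be reflected to have the required parity. Both maps are bounded. ∎

For an integrable even function $\sigma>0$, put
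$$\Phi_\sigma(x,x')=\mathbf 1\{a=a'\}\int_{\mathbb R^d}e^{i\xi\cdot(s-s')}\sigma(\xi)\,d\xi .$$

**Lemma 4.2.** *Let $r\in\{t,t+1\}$ and $\sigma(\xi)=(1+\rho|\xi|^{2r})^{-1}$. If the RKHS of $k$ is $W^r$, then $k^\rho\asymp\Phi_\sigma$ uniformly in $\rho\in(0,1]$. If it only embeds in $W^r$, then $k^\rho\preceq C\Phi_\sigma$.*

*Proof.* By (2.2), the squared RKHS norm of $k^\rho$ is $\|f\|^2+\rho\|f\|_k^2$. Up to a constant, that of $\Phi_\sigma$ is the infimum of $\sum_a\int|\hat F_a|^2/\sigma$ over extensions $F$ of $f$. By Stein's extension and Assumption 1, this infimum is comparable to $\|f\|^2+\rho\|f\|_{W^r}^2$. ∎

*Proof of Theorem 3.1.* Let
$$\sigma_A(\xi)=(1+|\bar h\xi|^{d+3})^{-1},\qquad\sigma_G(\xi)=(1+|h\xi|^{d+1})^{-1}.$$
The two lemmas give
$$A_l^\rho\preceq C\Phi_{\sigma_A},\qquad G_l^\rho\preceq C\Phi_{\sigma_G}\tag{4.1}$$
for every $l$, and matching lower bounds for $l=2$. Hence $\Theta_\rho\asymp\Phi_{\sigma_A*\sigma_G}$. We claim that
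$$c\,\bar h^{-d}\sigma_G(\xi)\le\int\sigma_A(\xi')\,\sigma_G(\xi-\xi')\,d\xi'\le C\,\bar h^{-d}\sigma_G(\xi).$$

For the lower bound, restrict to $|\xi'|\le1/\bar h$. There $\sigma_A\ge1/2$, and $\sigma_G(\xi-\xi')\ge c\sigma_G(\xi)$ because $h\le\bar h$.

For the upper bound, the case $|h\xi|\le1$ follows from $\int\sigma_A=C\bar h^{-d}$. Let $|h\xi|>1$. The region $|\xi-\xi'|\ge|\xi|/2$ contributes at most $C\bar h^{-d}\sigma_G(\xi)$. On the remaining region $|\xi'|>|\xi|/2$, so its contribution is at most
$$C|\bar h\xi|^{-d-3}h^{-d}=C\bar h^{-d}|h\xi|^{-d}|\bar h\xi|^{-3}\le C\bar h^{-d}|h\xi|^{-d-1}.$$

This proves the claim, so $\Theta_\rho\asymp\bar h^{-d}\Phi_{\sigma_G}$. Since $K\asymp\Theta_1$, the RKHS of $K$ is $W^t$. Lemma 4.2 now gives $K^\rho\asymp\Phi_{\sigma_G}$. ∎

### 4.2. Proof of Theorem 3.2

We first compare one step with asynchronous value iteration. We then analyze a perturbed population recursion. Finally we show that sampling and finite width produce admissible perturbations.

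Put $\beta=\beta_0\bar h^d$ and define
$$M=\beta\Theta_\rho,\qquad\chi(x)=\beta\sum_{l\le L}A_l^\rho(x,x).$$
By Theorem 3.1 and its proof, we can fix $\beta_0$ so that, for all $\rho\in(0,1]$,
$$cK^\rho\preceq M\preceq K^\rho,\qquad c\le\chi\le1,\qquad M(x,x)\le Ch^{-d}.$$
In particular $0\preceq M\preceq I$ as an operator.

Let $\|\cdot\|_M$ be the RKHS norm of $M$. The operator $M^{1/2}$ is an isometry from $L^2(\mu)$ onto this RKHS, which is $W^t$. Moreover,
$$\|f\|\le\|f\|_M,\qquad\|f\|_M^2\asymp\|f\|^2+\rho\|f\|_{W^t}^2,\qquad h\|\nabla f\|\le C\|f\|_M.\tag{4.2}$$
The last bound follows by interpolation, since $t\ge1$ and $\rho=h^{2t}$. The operator $I-M$ is nonexpansive in both norms. By the spectral theorem,
$$\|(I-M)^kf\|\le\frac{\|f\|_M}{\sqrt{k+1}},\qquad\|(I-M)^kMg\|_M\le\frac{\|g\|}{\sqrt{k+1}}.\tag{4.3}$$

**Lemma 4.3.** *We have $|\nabla\chi|\le C/\bar h$, and for $f\in W^1$,*
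$$\|Mf-\chi f\|\le Ch\|\nabla f\|+C(h/\bar h)\|f\|.$$

*Proof.* Write $A_l^\rho(x,y)=\sum_iv_{l,i}(x)v_{l,i}(y)$. By (4.1), $|v_l|^2\le C\bar h^{-d}$ and
$$|v_l(s,a)-v_l(s',a)|^2\le C\int\big(1-\cos\xi\cdot(s-s')\big)\sigma_A(\xi)\,d\xi\le C\bar h^{-d-2}|s-s'|^2 .$$
This gives the bound on $\nabla\chi$. It also gives
$$\sum_i\|v_{l,i}f\|_{W^1}^2\le C\bar h^{-d}\big(\|\nabla f\|^2+\bar h^{-2}\|f\|^2\big).\tag{4.4}$$

For $l\le L$ and $g\in W^1$,
$$\|(I-G_l^\rho)g\|^2\le\langle g,(I-G_l^\rho)g\rangle=\min_{g'}\big\{\|g-g'\|^2+\rho\|g'\|_{G_l}^2\big\}\le Ch^2\|g\|_{W^1}^2.\tag{4.5}$$
For the last step, take $g'$ to be the extension of $g$ truncated at frequency $1/h$.

Since $G_{L+1}^\rho$ is the constant kernel $1/(1+\rho)$, formula (2.3) yields
$$Mf-\chi f=-\beta\sum_{l\le L}\sum_iv_{l,i}\,(I-G_l^\rho)(v_{l,i}f)+\frac{\beta}{1+\rho}A_{L+1}^\rho f .$$
Apply the Cauchy–Schwarz inequality in $i$, followed by (4.5) and (4.4). The double sum then has norm at most $Ch(\|\nabla f\|+\|f\|/\bar h)$. The last term has norm at most $\beta\|f\|$. Finally $\bar h^d\le h/\bar h$, because $(d+1)^2\ge d+3$. ∎

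**Regular stages.** Stage $j$ has scale $h_j=b^{-j}$. For now let $b\ge4$ be any integer with $H^{3/2}\le\sqrt J$. The constants $c,C$ do not depend on it. Set
$$\eta=c_1(HJ)^{-3/2},\qquad\Lambda=J/\eta,$$
where $c_1\le1$ is a constant fixed in Lemma 4.5.

In case (a), define $PV(x)=\int p(s'|x)V(s')\,ds'$. As an operator from $L^2(\Omega)$ to $L^2(\mu)$, it has Hilbert–Schmidt norm at most $\sqrt B$. Also $\|PV\|_\infty\le\sqrt B\,\|V\|_{L^2(\Omega)}$.

Let $\mathcal L$ be the nonnegative self-adjoint operator on $L^2(\mu)$ associated with the Dirichlet form $\|\nabla f\|^2$ on $W^1$. Put $E_\tau=\exp(-\tau^2\mathcal L)$. This semigroup is Markovian, hence nonexpansive in $L^\infty$. The spectral theorem gives
$$\|(I-E_\tau)f\|\le\tau\|\nabla f\|,\qquad\|\nabla E_\tau f\|\le\|f\|/\tau.\tag{4.6}$$

In case (a), call stage $j$ *regular* if
$$h_j/\bar h_j\le1/\Lambda\qquad\text{and}\qquad\|(E_{h_j/\Lambda}-E_{\Lambda h_j})P\|\le1/\Lambda .$$
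In case (b), call every stage regular.

**Lemma 4.4.** *In case (a), at most $C\Lambda^2\log\Lambda$ of the stages $j\ge0$ are irregular. At a regular stage, the operator $\tilde P=E_{\Lambda h}P$ satisfies*
$$\big\|(I-M)^iMP-(1-\chi)^i\chi\tilde P\big\|\le C(i+1)/\Lambda\qquad(i\ge0).$$

*Proof.* Since $h_j/\bar h_j=b^{-2j/(d+3)}$, the first condition fails at most $C\log\Lambda$ times.

Let $j_0=\lceil\log_2\Lambda\rceil$, so that $\Lambda h_{j+j_0}\le h_j/\Lambda$. For each $\lambda\ge0$, telescoping gives
$$\sum_j\big(e^{-\lambda h_j^2/\Lambda^2}-e^{-\lambda\Lambda^2h_j^2}\big)^2\le\sum_j\big(e^{-\lambda\Lambda^2h_{j+j_0}^2}-e^{-\lambda\Lambda^2h_j^2}\big)\le j_0 .$$
Therefore $\sum_j\|(E_{h_j/\Lambda}-E_{\Lambda h_j})P\|_{\rm HS}^2\le Bj_0$. The second condition thus fails at most $Bj_0\Lambda^2$ times.

Now fix a regular stage. By self-adjointness, (4.6) and (4.2),
$$\|M(I-E_{h/\Lambda})\|=\|(I-E_{h/\Lambda})M\|\le C/\Lambda .$$
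Together with regularity, this gives $\|M(P-\tilde P)\|\le C/\Lambda$.

Let $\|V\|_{L^2(\Omega)}\le1$, and put $f=\tilde PV$ and $f_i=(1-\chi)^i\chi f$. The function $y\mapsto(1-y)^iy$ is 1-Lipschitz on $[0,1]$. Hence $f$ and all $f_i$ have norm at most $C$ and gradient norm at most $C/(\Lambda h)+C/\bar h$. By Lemma 4.3, $M-\chi$ maps each of them to a function of norm at most $C/\Lambda$. The conclusion follows from
$$(I-M)^iMf-f_i=(I-M)^i(M-\chi)f+\sum_{k<i}(I-M)^{i-1-k}(\chi-M)f_k .\qquad∎$$

**The perturbed recursion.** Consider any sequence in $W^t$ that starts at zero and satisfies
$$Q^{k+1}=Q^k+M(TQ^k-Q^k)+\zeta^k,\qquad\|\zeta^k\|_M\le\eta\big(\|e^k\|+h^\alpha\big).\tag{4.7}$$
Here $e^k=Q^k-Q^*$, and $M=M_j$, $h=h_j$ during stage $j$.

Let $Q_j^*$ be the extension of $Q^*$ truncated at frequency $1/h_j$, and let $Y_j=(R+1)h_j^\alpha$. Assumption 2 and (4.2) give
$$\|Q_j^*-Q^*\|+\|Q_{j+1}^*-Q_j^*\|_{M_{j+1}}\le CY_j,\qquad\|Q_j^*\|_{M_j}\le CR.\tag{4.8}$$

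Within stage $j$, number the iterates $k=0,\dots,J$. Write
$$u^k=Q^k-Q_j^*,\qquad w=Q_j^*-Q^*,\qquad D=\|u^0\|_M,\qquad Y=Y_j .$$
Then $e^k=u^k+w$, and
$$u^{k+1}=(I-M)u^k+M(TQ^k-Q^*-w)+\zeta^k.\tag{4.9}$$
In both cases of Assumption 3, $\|TQ^k-Q^*\|\le C\|e^k\|$. So at every stage, regular or not,
$$\|u^k\|_M\le C^J(D+Y)\qquad(k\le J).\tag{4.10}$$

**Lemma 4.5.** *If $c_1$ is small enough, then at a regular stage*
$$\|u^J\|+J^{-1/2}\|u^J\|_M\le C\big(H^{3/2}J^{-1/2}D+JY\big).$$

*Proof in case (a).* Let $V^k=V_{Q^k}-V_{Q^*}$. Then $TQ^k-Q^*=\gamma PV^k$ and $|V^k(s)|\le\max_a|e^k(s,a)|$. Unrolling (4.7),
$$e^k=(I-M)^ke^0+\sum_{i<k}(I-M)^{k-1-i}\big(\gamma MPV^i+\zeta^i\big).$$
Split $e^k=\bar e^k+\tilde e^k$, where
$$\bar e^0=0,\qquad\bar e^{k+1}=(1-\chi)\bar e^k+\gamma\chi\tilde PV^k .$$
We control $\tilde e^k$ in $L^2(\mu)$ and $\bar e^k$ in $L^\infty$.

Put $\Delta_k=D/\sqrt{k+1}+Y$. Use (4.3), Lemma 4.4, and the relations $J/\Lambda=\eta$ and $\eta J\le1$. They give a constant $C_1$ such that
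$$\|\tilde e^k\|\le C_1\Delta_k+C_1\eta\sum_{i<k}\|e^i\|.\tag{4.11}$$

Next, $|V^k|\le\|\bar e^k\|_\infty+\max_a|\tilde e^k(\cdot,a)|$. Hence $\|PV^k\|_\infty\le\|\bar e^k\|_\infty+C\|\tilde e^k\|$. The same bound holds for $\tilde PV^k$, because $E_{\Lambda h}$ is nonexpansive in $L^\infty$. Since $1-\chi+\gamma\chi\le1-c/H$,
$$\|\bar e^{k+1}\|_\infty\le(1-c/H)\|\bar e^k\|_\infty+C\|\tilde e^k\|.\tag{4.12}$$

We show by induction on $k\le J$ that, for a constant $C_2$,
$$\|\tilde e^k\|\le2C_1\Delta_k,\qquad\|e^k\|\le C_2H^{3/2}\Delta_k.\tag{4.13}$$
Assume this for all $i<k$, and note that $\Delta_i\le\sqrt{k-i+1}\,\Delta_k$. By (4.12),
$$\|\bar e^k\|_\infty\le CC_1\Delta_k\sum_{i\ge1}(1-c/H)^{i-1}\sqrt{i+1}\le CC_1H^{3/2}\Delta_k .$$
Take $C_2=(C+2)C_1$, with $C$ from the last expression. The second term of (4.11) is at most $C_1\eta\,C_2H^{3/2}J\sqrt{J+1}\,\Delta_k$. If $c_1\le1/(2C_2)$, this is at most $C_1\Delta_k$. Both bounds in (4.13) follow.

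In particular $\|u^J\|\le CH^{3/2}(J^{-1/2}D+Y)$. By (4.9), (4.3) and (4.13),
$$\|u^J\|_M\le D+CH^{3/2}\sum_{i<J}\frac{\Delta_i}{\sqrt{J-i}}+\sum_{i<J}\|\zeta^i\|_M\le CH^{3/2}\big(D+\sqrt J\,Y\big).$$
Here we used $\sum_{i<J}((i+1)(J-i))^{-1/2}\le C$. The lemma follows because $H^{3/2}\le J$.

*Proof in case (b).* Let $P^\pi$ be the state-action transition operator. By stationarity it has norm at most one on $L^2(\mu)$. Put $Z=I-\gamma P^\pi$ and $U=I-M^{1/2}ZM^{1/2}$. For $g=M^{1/2}v$,
$$\|Uv\|^2\le\|v\|^2-2\langle g,Zg\rangle+\|Zg\|^2\le\|v\|^2-(1-\gamma^2)\|g\|^2 .$$
Thus $\|U\|\le1$ and $\sum_k\|M^{1/2}U^kv\|^2\le H\|v\|^2$. The same holds for the adjoint of $U$.

We now use a square-function argument from the theory of Ritt operators [21]. In the identity
$$(k+1)U^k(I-U)=\sum_{i=0}^kU^iM^{1/2}ZM^{1/2}U^{k-i},$$
the right side has norm at most $2H$, by the Cauchy–Schwarz inequality. Hence
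$$(1-\gamma)\|M^{1/2}U^kv\|^2\le\langle U^kv,(I-U)U^kv\rangle\le\frac{2H}{k+1}\|v\|^2 .$$
Since $(I-MZ)M^{1/2}=M^{1/2}U$, the operator $I-MZ$ is nonexpansive in $\|\cdot\|_M$, and
$$\|(I-MZ)^Ju^0\|\le\sqrt2\,HJ^{-1/2}D .$$

Recursion (4.9) reads $u^{k+1}=(I-MZ)u^k+(\zeta^k-MZw)$. The forcing term has $M$-norm at most $CY+\eta\|u^k\|_M$. As $\eta J\le1$, we obtain $\|u^k\|_M\le C(D+JY)$. The forcing terms therefore have total $M$-norm at most $C(JY+\eta JD)$. Since $\eta J\le J^{-1/2}$, the lemma follows. ∎

**Lemma 4.6.** *For a suitable $b\le CH^C$, every sequence satisfying (4.7) obeys $\|Q^{nJ}-Q^*\|\le\Gamma_nY_n$, with $\Gamma_n$ as in Theorem 3.2. Moreover, if $k\le nJ$ and (4.7) holds for all steps before $k$, then*
$$\|Q^k\|_\infty\le(R+1)\exp(CH^C)\,b^{nd/2}.$$

*Proof.* Let $D_j=\|Q^{jJ}-Q_j^*\|_{M_j}$. Since $\rho_{j+1}=\rho_j/J$, (4.2) gives
$$\|f\|_{M_{j+1}}\le C\big(\|f\|+J^{-1/2}\|f\|_{M_j}\big).$$
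Recall that $\sqrt J=b^t$. By Lemma 4.5 and (4.8), a regular stage satisfies
$$D_{j+1}\le C_3\big(H^{3/2}b^{-t}D_j+JY_j\big),$$
where $C_3\ge1$ does not depend on $b$.

Choose $b$ as the smallest integer $b\ge4$ with $C_3H^{3/2}b^{\alpha-t}\le1/2$. This is possible because $\alpha<t$. It ensures $H^{3/2}\le\sqrt J$ and $b,J,\Lambda\le CH^C$.

Since $Y_{j+1}=b^{-\alpha}Y_j$, we obtain $D_j\le\bar D_jY_j$ for the deterministic sequence
$$\bar D_0=C,\qquad\bar D_{j+1}=\begin{cases}\tfrac12\big(\bar D_j+J^{3/2}\big),&j\text{ regular},\\ C^J(\bar D_j+1),&j\text{ irregular}.\end{cases}$$
The second line comes from (4.10).

A regular stage does not increase $\max\{\bar D_j,J^{3/2}\}$. An irregular stage multiplies it by at most $2C^J$, and Lemma 4.4 allows at most $CH^C$ such stages. Hence $\bar D_j\le\exp(CH^C)$. After the last irregular stage, $\bar D_j$ converges to $J^{3/2}$. In case (b) there is no irregular stage. By (4.8), the first claim holds with $\Gamma_n=\bar D_n+C$.

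The second claim follows from (4.8), (4.10) and $\|f\|_\infty\le Ch^{-d/2}\|f\|_M$. ∎

**Sampling.** We now attach to the network a sequence of the above type. Let $\hat M^k$ be the kernel $M$ with $\mu$ replaced in (2.2) by the empirical distribution of batch $k$. Define
$$Q^0=0,\qquad Q^{k+1}=Q^k+\frac1N\sum_i\hat\delta_i\,\hat M^k(\cdot,x_i),\tag{4.14}$$
where $\hat\delta_i$ are the TD errors of the finite network at step $k$. The function $Q^k$ is independent of batch $k$.

Define $\zeta^k$ by the equality in (4.7). The *data inputs* are the points $x_i$ and $(s_i',a)$, $a\in\mathcal A$, over all batches. Let $\epsilon_k$ be the maximum of $|Q(\cdot;\theta^k)-Q^k|$ over the data inputs.

**Lemma 4.7.** *Take $N_*=CJH^2\eta^{-4}$ with $C$ large. With probability at least $1-\delta/2$, every step satisfies*
$$\|\zeta^k\|_M\le\tfrac\eta2\big(\|e^k\|+h^\alpha\big)+Ch^{-d/2}\epsilon_k .$$

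*Proof.* Fix a step in stage $j$ and condition on the past. Let $\psi_l^A$ and $\psi_l^G$ be the whitened features $(\Sigma+\rho)^{-1/2}\psi$ of $A_l$ and $G_l$. Their second moment operators have norm at most one. Their squared norms are at most $Ch^{-d}$, by (4.1). Let $F_l^A$ and $F_l^G$ be the differences between their empirical and true second moments. Put
$$\Psi=\sqrt\beta\,\bigoplus_l\psi_l^G\otimes\psi_l^A,\qquad I+F=\bigoplus_l(I+F_l^G)^{-1}\otimes(I+F_l^A)^{-1}.$$
Then $M(x,y)=\langle\Psi(x),\Psi(y)\rangle$ and $\hat M^k(x,y)=\langle\Psi(x),(I+F)\Psi(y)\rangle$. If all $F_l^A$ and $F_l^G$ have norm at most $\tau\le1/4$, then $\|F\|\le4\tau$.

Let $N'=Nh^d$. The batch schedule gives $N'\ge N_*2^{n-j}h^{-2\alpha}/\delta$, and hence $\log N\le C\log N'\le C\sqrt{N'}$. By Lemma A.2, the event $\|F\|\le4\tau$ fails with probability at most
$$C\exp\big(-c\tau^2\sqrt{N'}\big)\le C/(\tau^4N').$$

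Let $\delta_i$ be the TD errors of $Q^k$, and put $\hat g=N^{-1}\sum_i\delta_i\Psi(x_i)$ and $g=\mathbb E\hat g$. Then $\langle\Psi,g\rangle=M(TQ^k-Q^k)$ and $|g|\le\|TQ^k-Q^k\|\le C\|e^k\|$. We can write
$$\delta_i=\big(r_i+\gamma V_{Q^*}(s_i')-Q^*(x_i)\big)+\gamma(V_{Q^k}-V_{Q^*})(s_i')-e^k(x_i).$$
In both cases of Assumption 3, this gives $\mathbb E\delta_i^2\le C(H^2+\|e^k\|^2)$. Therefore $\mathbb E|\hat g-g|^2\le C(H^2+\|e^k\|^2)/N'$. By Chebyshev's inequality,
$$|\hat g-g|\le\tfrac\eta8\big(\|e^k\|+h^\alpha\big)$$
except with probability $CH^2h^{-2\alpha}/(\eta^2N')$.

Finally, $|\hat\delta_i-\delta_i|\le2\epsilon_k$, and
$$\zeta^k=\Big\langle\Psi,\ Fg+(I+F)\Big(\hat g-g+\frac1N\sum_i(\hat\delta_i-\delta_i)\Psi(x_i)\Big)\Big\rangle .$$
The $M$-norm of $\langle\Psi,v\rangle$ is at most $|v|$. With $\tau=c\eta$, the stated bound follows. The failure probability of this step is at most $CH^2\eta^{-4}2^{j-n}\delta/N_*$. Summing over all steps gives at most $\delta/2$. ∎

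*Proof of Theorem 3.2.* It remains to compare the network with (4.14). Write $\mathrm{poly}$ for any quantity bounded by $C'(b^n/\delta)^C$, where $C'$ may also depend on $\gamma$ and $R$. The number of steps, the number of data inputs and each $1/\rho_j$ are of this size. Let $c$ and the ball $\mathcal B$ be those of Lemma A.3.

Let $X_0$ be the set of $x$ such that the conclusion of Lemma A.3(ii) holds for $(x,y)$ whenever $y$ is a data input. The data are independent of $\theta^0$. By a union bound, Fubini's theorem and Markov's inequality, the following hold except with probability $\mathrm{poly}\cdot m^{-c/2}$:

- the conclusion of Lemma A.3(i);
- $X_0$ contains all data inputs;
- $\mu(X\setminus X_0)\le m^{-c/2}$.

For the stated width this probability is at most $\delta/2$. We work on this event and on the event of Lemma 4.7.

We prove by induction that (4.7) holds before step $k$ and that, for a fixed $\Xi=\mathrm{poly}$,
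$$|\theta^k-\theta^0|\le k\Xi,\qquad\sup_{X_0}|Q(\cdot;\theta^k)-Q^k|\le k\Xi m^{-c}.\tag{4.15}$$
This is clear for $k=0$. Suppose it holds at $k$. For the stated width, $\epsilon_k\le1$ and $Ch^{-d/2}\epsilon_k\le\eta h^\alpha/2$. Lemma 4.7 then gives (4.7) at step $k$.

By Lemma 4.6, $\max_i|\hat\delta_i|\le\mathrm{poly}$, with a bound independent of $\Xi$. The step (2.1) has norm at most $C\rho^{-2}\max_i|\hat\delta_i|\le\mathrm{poly}$. This gives the first part of (4.15) at $k+1$. Since $nJ\Xi\le m^c$, the segment from $\theta^k$ to $\theta^{k+1}$ lies in $\mathcal B$.

Along this segment, $f(x;\cdot)$ is continuous and piecewise polynomial. Its increment is therefore the average, over $\theta$ on the segment, of
$$\frac\beta N\sum_i\hat\delta_i\sum_l\big\langle q_l(x;\theta),(\hat\Sigma_l^G+\rho)^{-1}q_l(x_i;\theta^k)\big\rangle\,\big\langle p_{l-1}(x;\theta),(\hat\Sigma_l^A+\rho)^{-1}p_{l-1}(x_i;\theta^k)\big\rangle .$$
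Each bracket is the $i$-th entry of $\mathbf k^\top(\mathbf K/N+\rho)^{-1}$. Here $\mathbf K$ is the Gram matrix of the batch features, and $\mathbf k$ holds their inner products with the feature at $x$.

For $x\in X_0$, all these inner products are within $Cm^{-c}$ of their limits. Replacing them by their limits changes the display by at most $\mathrm{poly}\cdot m^{-c}$, and turns it into the increment in (4.14). This closes the induction.

Off $X_0$ both functions are bounded by $\mathrm{poly}$, since $|Q(x;\theta)|\le C|\theta-\theta^0|$ on $\mathcal B$. Hence
$$\|Q(\theta^{nJ})-Q^{nJ}\|\le\mathrm{poly}\cdot m^{-c/4}\le Y_n .$$
The theorem follows from Lemma 4.6, after increasing $\Gamma_n$ by one. ∎

### 4.3. Proof of Proposition 3.3

Here $\phi(s)=(s,1)$. As $s_0\to\infty$, the angle between $\phi(s_0)$ and $\phi(2s_0)$ tends to zero, so $K(2s_0,s_0)/K(s_0,s_0)\to2$. Since $\gamma>1/2$, we can fix $s_0,\lambda_0>0$ with
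$$\gamma K(2s_0,s_0)>K(s_0,s_0)+\lambda_0 .$$
Take $\Omega=(0,3s_0)$ and reward $1$, so that $Q^*\equiv H$. Let the next state have a law $\nu$ that does not depend on the current state. With $\psi$ the feature map of $K$, put
$$S(\lambda)=\gamma\,\nu\big(K(K+\lambda)^{-1}1\big)=\gamma\big\langle\mathbb E_\nu\psi,(\Sigma+\lambda)^{-1}\mathbb E_\mu\psi\big\rangle .$$

If $\mu$ and $\nu$ are point masses at $s_0$ and $2s_0$, then $S(\lambda_0)>1$. Since $\psi$ is continuous, $S(\lambda_0)$ is weakly continuous in $(\mu,\nu)$. So $S(\lambda_0)>1$ also holds for some $\mu,\nu$ with smooth positive densities on $\overline\Omega$. Fix these. The function $S$ is continuous and tends to zero at infinity, so $S(\lambda)=1$ for some $\lambda>0$.

Define the bounded linear functional $\ell(f)=\nu((K+\lambda)^{-1}f)$. Since $Pf$ is the constant $\nu(f)$,
$$\ell\big(K(I-\gamma P)f\big)=\nu(f)-\lambda\ell(f)-S(\lambda)\nu(f)=-\lambda\ell(f).$$
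The mean error obeys $\mathbb Ee^{k+1}=(I-\beta_kK(I-\gamma P))\,\mathbb Ee^k$. Hence
$$\ell(\mathbb Ee^k)=\ell(e^0)\prod_{i<k}(1+\lambda\beta_i).$$
Finally, $\ell(e^0)=-H\ell(1)=H(1/\gamma-1)/\lambda\ne0$. The claim follows from $\mathbb E\|e^k\|\ge|\ell(\mathbb Ee^k)|/\|\ell\|$. ∎

## Appendix A. Supporting Lemmas

**Lemma A.1** ([5, Theorem 1]). *Let $\kappa$ be smooth on $(-1,1)$ and let $\nu>0$ be a non-integer. Suppose that*
$$\kappa(\pm(1-\tau))=p_\pm(\tau)+c_\pm\tau^\nu+o(\tau^\nu),$$
*with polynomials $p_\pm$ and $c_+\ne0$. Suppose also that the expansions have finitely many exponents between $\nu$ and $\nu+1$, and can be differentiated term by term. Then the eigenvalue of $\kappa(x\cdot y)$ on spherical harmonics of degree $k$ on $\mathbb S^{d'}$ is $\mathcal O(k^{-d'-2\nu})$. Along at least one parity of $k$, it is asymptotic to a nonzero multiple of $k^{-d'-2\nu}$.*

**Lemma A.2** ([25, Theorem 3.1]). *Let $\psi_1,\dots,\psi_N$ be i.i.d. vectors with $|\psi_i|^2\le\varkappa$ and $\|\mathbb E\,\psi_1\otimes\psi_1\|\le1$. For $\tau\in(0,1)$ and an absolute constant $c$,*
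$$\mathbb P\Big(\Big\|\frac1N\sum_i\psi_i\otimes\psi_i-\mathbb E\,\psi_1\otimes\psi_1\Big\|>\tau\Big)\le2\exp\Big(-\frac{c\tau^2N}{\varkappa\log N}\Big).$$

The bound does not involve the dimension, so it extends to separable Hilbert spaces by finite-rank truncation.

**Lemma A.3.** *There are $c,C>0$ such that the following holds with $\mathcal B=\{\theta:|\theta-\theta^0|\le m^c\}$.*

(i) *With probability at least $1-Cm^{-c}$, we have $|p_{l-1}(x;\theta)|,|q_l(x;\theta)|\le C$ for all $l$, all $x\in X$ and all $\theta\in\mathcal B$.*

(ii) *For each fixed $x,y\in X$, with probability at least $1-Cm^{-c}$, for all $l$ and all $\theta,\theta'\in\mathcal B$,*
$$\big|\langle p_{l-1}(x;\theta),p_{l-1}(y;\theta')\rangle-A_l(x,y)\big|+\big|\langle q_l(x;\theta),q_l(y;\theta')\rangle-G_l(x,y)\big|\le Cm^{-c}.$$

*Proof.* For $\theta=\theta'=\theta^0$, part (ii) is the layerwise concentration result of Arora et al. [3, Appendix E]. Inputs of non-unit norm are covered by homogeneity. We recall the standard perturbation argument that extends it to $\mathcal B$.

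With exponentially high probability, all weight matrices have operator norm at most $C\sqrt m$ on $\mathcal B$. This gives (i). It also gives $|z_l(x;\theta)-z_l(x;\theta^0)|\le Cm^c$, so each $p_l$ changes by at most $Cm^{c-1/2}$.

Fix $x$. At initialization, the following statements hold except with probability $Cm^{-c}$. Each $|p_l|$ is bounded below. Given $p_{l-1}$, the entries of $z_l$ are independent Gaussians, so at most $Cm^{2/3}$ of them have modulus below $m^{-1/3}$. Consequently, at most $Cm^{2/3+2c}$ gates differ between $\theta^0$ and any $\theta\in\mathcal B$.

The vector $q_{l+1}$ depends on $\theta_{l+1}$ only through $\theta_{l+1}p_l$. By homogeneity, $\langle z_{l+1},q_{l+1}\rangle=f$. So, at initialization, $\theta_{l+1}^\top q_{l+1}$ equals $f\,p_l/|p_l|^2$ plus a conditionally centered Gaussian vector with covariance at most $|q_{l+1}|^2I$. Since $|f|\le C\log m$, its entries are at most $C\log m$.

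A backward induction over the layers now gives $|q_l(x;\theta)-q_l(x;\theta^0)|\le Cm^{c-1/6}\log m$. Taking $c<1/12$ small enough proves (ii). ∎
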